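# THE LAST SPLIT: WHY HDBSCAN'S CLUSTER SELECTION COLLAPSES AT RANDOM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HDBSCAN turns a hierarchy of density-based clusterings into a single clustering with the excess-of-mass (EOM) criterion. A recent study of certified clustering reports that this step sometimes *collapses*: on the exact tree, one seed gives two to four clusters while other seeds give many. We show that more data need not remove this effect. We consider $N$ random points on a sphere of dimension $d\gg\log N$, any fixed `min_samples`, and a minimum cluster size of order $\log N$. The selection then has two possible outcomes, and neither probability tends to zero. It returns either $N^{1-o(1)}$ clusters of sublinear size, or one cluster of linear size and a bounded number of tiny ones. We derive the law of this number. Two clusters is the most likely collapse, and the collapse probability is $1-\prod_{i\ge1}(1-e^{-ix})$ for a deterministic $x$ that we locate within a factor of two. If the minimum cluster size is a large multiple of $\log N$, this probability lies between .86 and .994. A collapse also swallows small, well-separated classes planted in the noise. Finally, for `min_samples` at least two and with probability bounded away from zero, swapping two tied tree edges changes the number of clusters from $N^{1-o(1)}$ to two.

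## 1 INTRODUCTION

Density-based clustering describes a dataset by a hierarchy: as a distance threshold grows, dense groups of points appear and merge. HDBSCAN discards groups below a minimum size, gives each remaining cluster a stability, and selects disjoint clusters of largest total stability (Campello et al., 2013; 2015). For most users, this EOM selection is the output of the method.

*The Missing Link* (Anonymous, 2026) certifies clusterings and hierarchies obtained from approximate spanning trees. Its experiments also record a failure that occurs on exact trees. With one of its two backbones, EOM returns at most four clusters in 9 of 30 runs, and the affected runs differ from successful ones by as little as the seed (its Section F.1). The authors call this a collapse. They also find that the order of tied merges can change the selection drastically (its Section 4.3).

We ask whether collapse is an accident of finite samples and tie handling, or a property of the criterion that persists as the sample grows. Consistency theorems for cluster trees do not answer this (Hartigan, 1981; Chaudhuri & Dasgupta, 2010). They control the hierarchy up to small errors, whereas one tiny branch can cut the stability of a large cluster in half.

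Our key observation is that two very different selections have values of the same order. Let $m$ be the minimum cluster size. The first selection collects the many clusters that appear near the percolation threshold. Its value is of order $N/m$ and is concentrated. The second takes the giant cluster between two of the last moments at which it absorbs a cluster of size at least $m$. Its value is also of order $N/m$, but it depends on a few rare events and stays random. EOM returns the better of the two.

Our contributions are:

- A law for the number of clusters that EOM selects on high-dimensional noise, for the exact tree and the order-free definition of HDBSCAN (Theorem 1).
- Explicit bounds on the collapse probability, which become independent of `min_samples` as the minimum cluster size grows (Corollary 1).
- A proof that a single tie can decide the outcome with non-vanishing probability, although all pairwise distances differ (Theorem 2).
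- An extension to data with planted classes, which a collapse merges (Theorem 3).

## 2 PRELIMINARIES

**Data and time.** Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and let $X$ be a Poisson process with intensity $N\sigma$. We fix the density parameter $\mu\ge1$ (`min_samples`) and assume
$$N\to\infty,\qquad d/\log N\to\infty,\qquad m/\log N\to\alpha\in(0,\infty).$$
A distance threshold $\varepsilon$ corresponds to the *time* $t=N\sigma\{y:\|x-y\|\le\varepsilon\}$, which is the expected number of neighbors. We write $\mathrm{Cap}_t(x)$ for this neighborhood. The graph $G_t$ joins all pairs whose distance has time at most $t$.

**Clusters and pieces.** A point is *core* at time $t$ if its degree in $G_t$ is at least $\mu$. The *clusters* are the components of the subgraph induced by the core points, and every other point forms a cluster of its own. Cutting a minimum spanning tree (MST) of the mutual-reachability distance at $\varepsilon$ gives the same clusters.

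Almost surely, the edges of $G_t$ arrive at distinct times. When an edge arrives, an endpoint that is already core contributes its cluster. An endpoint that now becomes core contributes itself and the clusters of its earlier core neighbors. These clusters are the *pieces* of the edge. They merge into one, and no other cluster changes.

**Cluster selection.** A cluster is *large* if it has at least $m$ points. A *split* is a merge with at least two large pieces; the name refers to reading the hierarchy downwards. A *node* of the condensed tree follows a growing large cluster $C_t$. It starts at a split or, if it is a leaf, when small pieces form a large cluster. It ends at the next split in which it takes part. Its points are those of its last cluster, and its *stability* is
$$\int |C_t|\,|d\lambda(t)|,\qquad \lambda=1/\varepsilon,$$
integrated over its lifetime. EOM selects an antichain of nodes of maximum total stability. As usual, the root is excluded. We write $Q$ for the number of selected nodes. This is HDBSCAN* (Campello et al., 2015), which involves no tie order.

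**The limiting tree.** Locally, $G_t$ resembles a Galton–Watson tree with offspring $D\sim\mathrm{Poisson}(t)$. Its root is core if it has at least $\mu$ children. Any other vertex needs $\mu-1$ children, which has probability $q=q(t)=\Pr(D\ge\mu-1)$. Let $W_t$ be the size of the cluster of the root, with $W_t=0$ if the root is not core. Define $Z_t$ in the same way for a root that needs only $\mu-1$ children. Put $\theta(t)=\Pr(W_t=\infty)$.

The number of core children of a core vertex other than the root has generating function and mean
$$f_t(s)=\mathbb E\big[(1-q+qs)^D\mid D\ge\mu-1\big],\qquad M(t)=t\Pr(D\ge\mu-2).$$
Define the critical time $t_c$ by $M(t_c)=1$, and let
$$I(t)=-\log\min_{s>0}\frac{f_t(s)}{s},\qquad A=\frac{q(t_c)^2}{M'(t_c)}.$$
The function $I$ increases from $0$ to $\infty$ on $[t_c,\infty)$ (Lemma 1). We can therefore define $t_*>t_c$ and $\bar x$ by
$$I(t_*)=\frac1\alpha,\qquad \bar x=\frac{A\,t_*I'(t_*)}{\theta(t_*)}.$$

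## 3 THE COLLAPSE OF THE SELECTION

### 3.1 The number of selected clusters

For $x>0$ and $j\ge1$, let
$$\varphi(x)=\prod_{i\ge1}(1-e^{-ix}),\qquad p_j(x)=\int_x^\infty\frac{j}{e^{jy}-1}\,\varphi(y)\,dy .$$
Differentiating $\varphi$ shows that $\varphi(x)+\sum_jp_j(x)=1$.

**Theorem 1 (collapse law).** *There is a deterministic sequence $x_N\in[\bar x/2,\bar x]$ with the following properties.*

(a) *For every fixed $j\ge1$, $\Pr(Q=j+1)=p_j(x_N)+o(1)$. On this event, up to probability $o(1)$, one selected cluster has $(\theta(t_*)+o(1))N$ points and the others have fewer than $2m$ points each.*

(b) *With probability $\varphi(x_N)+o(1)$, we have $Q\ge N/\log^6N$ and every selected cluster has $o(N)$ points.*

The proof is in Section A. The last splits on the giant cluster form a Poisson process with exponential intensity. In suitable units, the stabilities of the nodes between them are therefore independent exponential variables with rates $1,2,3,\dots$. The best selection that avoids the giant has value $x_N$. A collapse occurs when one of the exponential variables exceeds $x_N$, and the index of the largest one is the number of tiny clusters.

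We call $1-\varphi(x_N)$ the *collapse probability*. Since $p_j(x)$ decreases in $j$, the most likely collapse has two clusters.

**Corollary 1 (bounds).** *The collapse probability lies between $1-\varphi(\bar x)>0$ and $1-\varphi(\bar x/2)<1$. For every $\mu$, we have $\bar x\to\infty$ as $\alpha\to0$ and $\bar x\to1/2$ as $\alpha\to\infty$. For all sufficiently large $\alpha$, the collapse probability thus lies between $.86$ and $.994$.*

For example, $\mu=1$ gives $I(t)=t-1-\log t$, $A=1$ and $\bar x=(t_*-1)/\theta(t_*)$. If also $m\sim\log N$, the collapse probability lies between .11 and .43, and the largest cluster of a collapse contains about 95% of the points.

### 3.2 Ties

For $\mu\ge2$, several MST edges can have the core distance of one point as their weight. A *pairwise implementation* processes the MST edges one at a time in nondecreasing weight. It records a split whenever an edge joins two large components, and it selects every leaf that is not replaced by an ancestor of at least the best total stability below it. Anonymous (2026, Table 2) documents pairwise merging in four libraries.

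**Theorem 2 (one swap).** *Let $\mu\ge2$. With probability bounded away from zero, every exact MST has two edge orders that differ by one swap of tied edges, such that a pairwise implementation returns at least $N/\log^6N$ clusters for one order and exactly two for the other.*

The relevant tie occurs when a point becomes core and joins both the giant and a cluster of $m-1$ points. Joining the latter first creates a split. If this happens after all other splits, the former root becomes eligible for selection.

### 3.3 Planted classes

**Theorem 3 (planted classes).** *Suppose also that $d\le N$. Let $Y$ be a deterministic subset of the sphere with distinct pairwise distances, consisting of a fixed number of classes with $\lfloor N^{1/3}\rfloor$ points each. Assume that distances within a class lie in $[1/2,1]$ and that distances between classes exceed $5/4$. Then Theorem 1 holds for $X\cup Y$ with the same $x_N$. In case (a), up to probability $o(1)$, the cluster of linear size contains all of $Y$.*

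With high probability, the noise points are at distance $\sqrt2+o(1)$ from all other points. Every threshold in $[1,5/4]$ then recovers the classes exactly, and a collapse nevertheless merges them.

## 4 RELATED WORK

**Selecting clusters.** Excess of mass goes back to Müller & Sawitzki (1991). Statistical work on cluster trees treats consistency and the pruning of false branches (Hartigan, 1981; Chaudhuri & Dasgupta, 2010; Kpotufe & von Luxburg, 2011). In applications, EOM has been reported to give both too many clusters (Malzer & Baum, 2020) and clusters that are too large (Ratzenböck et al., 2023). Gagolewski (2026) points out that mutual-reachability ties occur even for distinct distances and leave every threshold clustering unchanged. The closest observations are those of Anonymous (2026), which are empirical apart from an example with equidistant points. We know of no earlier result on the probability of a collapse.

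**Random graphs.** Poisson limits for the largest tree components are due to Erdős & Rényi (1960). Our uniqueness proof adapts the classical argument that two large explorations meet (Janson et al., 2000, Section 5.2). The similarity of high-dimensional geometric graphs to branching processes and Erdős–Rényi graphs is well established (Penrose, 1996; Liu et al., 2022). We need it jointly over thresholds and for events of probability near $1/N$, and we prove the required version directly. Independent exponential spacings are due to Rényi (1953), and $\varphi$ is the limit law of the largest one (Devroye, 1984). Our contribution is to show that this law governs EOM, because its scale matches the value of all competing clusters together.

## 5 LIMITATIONS AND CONCLUSION

We do not prove that $x_N$ converges; we only locate it within a factor of two. The results concern a Poisson sample of spherical noise, possibly with small planted classes. They establish a mechanism for collapse and do not predict its frequency on image embeddings, and we report no experiments. Theorem 2 shows that two edge orders exist, not which one a given library uses.

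In this model, an exact tree, an order-free treatment of ties and arbitrarily many points still leave the coarsest feature of the output random.

## A PROOFS

### A.1 Setup

Put $K=m^4$. A large cluster is *medium* if it has fewer than $K$ points, and *huge* otherwise. We write "whp" for probability $1-o(1)$ and "polylog" for a quantity bounded by a power of $\log N$. A probability is *negligible* if it is $O(N^{-C})$ for every $C$. Constants may depend on $\mu$ and $\alpha$.

We use times $t_0<t_c<t_1<t_2<t_*<T$. Here $t_1=t_c+1/m$ and the others are constants, with $T$ chosen in Lemma 6. We take $t_0>0$ so small that a Poisson$(t_0)$ tree has at least $m$ vertices with probability $O(N^{-2})$. This tree dominates the components of $G_{t_0}$, so whp no cluster is large at time $t_0$. Except with negligible probability, all degrees of $G_{2K}$ lie between $K$ and $3K$.

We use two facts about Poisson processes (Last & Penrose, 2017, Chapters 4 and 18). For $g\ge0$, the Mecke formula states
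$$\mathbb E\sum_{x_1,\dots,x_j\in X\text{ distinct}}g(x_1,\dots,x_j;X)=N^j\int\mathbb E\,g(x_1,\dots,x_j;X\cup\{x_1,\dots,x_j\})\,d\sigma^j .$$
For square-integrable $\Phi$, the Poincaré inequality states
$$\operatorname{Var}\Phi(X)\le N\int\mathbb E\big(\Phi(X\cup\{z\})-\Phi(X)\big)^2d\sigma(z).$$
Also, by rotation invariance, the edges of a fixed forest on independent uniform points have independent uniform times in $[0,N]$.

### A.2 The limiting tree

**Lemma 1 (cluster sizes).**

(a) *As $k\to\infty$, each of $\Pr(Z_t=k)$ and $\Pr(W_t=k)$ is asymptotic to $k^{-3/2}e^{-kI(t)}$ times a positive continuous function of $t$, locally uniformly in $t>0$.*

(b) *$I$ is smooth, $I'>0$ on $(t_c,\infty)$, and $I'(t)\ge1-\mu/t$ for $t\ge\mu$. The function $\theta$ is continuous and is positive exactly for $t>t_c$. As $t\downarrow t_c$, we have $\theta(t)=\Theta(t-t_c)$ and $\theta(t)/(tI'(t))\to2A$.*

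(c) *$\int_{t_0}^T\Pr(W_t=k)\,dt/t\sim A/k^2$.*

*Proof.* Let $s=s_t$ minimize $f_t(s)/s$. Tilting the offspring law by $s^i$ gives a law with mean one, full support and a variance $\nu=\nu(t)$, all depending smoothly on $t$.

By the formula of Dwass (1969), $j$ independent Galton–Watson trees have $k$ vertices in total with probability $j/k$ times the probability that $k$ offspring numbers sum to $k-j$. By tilting and the local limit theorem, this is asymptotic to
$$j s^j(2\pi\nu)^{-1/2}k^{-3/2}e^{-kI(t)},$$
and it is bounded by a constant multiple of this expression uniformly in $j$. The case $j=1$, multiplied by $q$, gives (a) for $Z_t$. Let $F_t(s)=\mathbb E[(1-q+qs)^D;D\ge\mu]$. Summing against the coefficients of $F_t$ gives
$$\Pr(W_t=k+1)\sim sF_t'(s)(2\pi\nu)^{-1/2}k^{-3/2}e^{-kI(t)},\qquad F_t'(1)=tq^2 .$$

Put $\delta=M(t)-1$. Taylor expansion at $t_c$ gives $I\sim\delta^2/(2\nu)$ and $I'\sim\delta M'/\nu$. Elsewhere $s\ne1$, so $I>0$. Laplace's method now gives (c). If $\pi_t$ is the extinction probability of $f_t$, then $\theta=F_t(1)-F_t(\pi_t)$. Expanding $f_t(\pi_t)=\pi_t$ gives $1-\pi_t\sim2\delta/\nu$ as $t\downarrow t_c$. Hence $\theta\sim2tq^2\delta/\nu$, and the claims about $\theta$ follow.

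For $t>t_c$ we have $s<1$ and $I'=-\partial_t\log f_t(s)$. The derivative $\partial_tf_t(s)$ has a nonpositive term from the increase of $q$. Its other term is the conditional covariance of $D/t$ and $(1-q+qs)^D$, which is negative. So $I'>0$.

Finally, list the offspring numbers of the vertices of a cluster and of their non-core children. This writes $\Pr(Z_t=k)$ as a positive combination of terms $t^ae^{-tv}$ with $v\ge k$ and $a\le\mu v$. For $t\ge\mu$, each term has logarithmic derivative at most $-k(1-\mu/t)$. Integrating between two times and taking $k$-th roots gives $I'\ge1-\mu/t$. □

### A.3 Exploring the sample

Let $r=\sqrt{2\log N/d}$, and choose $\omega\to\infty$ with $\omega r\to0$. A set is *spread* if all inner products between distinct points have absolute value at most $\omega r$.

**Lemma 2 (caps).** *Except with negligible probability, $X$ is spread. Uniformly for $t\in[t_0,2K]$:*

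(a) *For fixed $j$, the time-$t$ caps around $j$ spread points intersect in measure $N^{-j+o(1)}$.*

(b) *$|d\lambda/dt|=(1+o(1))\,b_N/t$, where $b_N=2^{-3/2}/(dr)$.*

*Proof.* The projection $w$ of a uniform point onto a $j$-dimensional subspace has density $\Theta(d^{j/2})(1-\|w\|^2)^{(d-j-2)/2}$. For $j=1$, $w\downarrow0$ and $dw^2\to\infty$, the tail beyond $w$ is asymptotic to the density divided by $dw$. It therefore equals $\exp(-(1+o(1))dw^2/2)$. This proves the first claim and shows that $\mathrm{Cap}_t(x)=\{y:\langle x,y\rangle\ge w\}$ with $w\sim r$. Since $\lambda=(2-2w)^{-1/2}$, it also gives (b).

The Gram matrix of $j$ spread points is the identity up to $o(1)$. A point in all their caps has inner product at least $(1-o(1))\sqrt j\,r$ with their normalized sum, which gives the upper bound in (a). For the lower bound, the admissible projections contain a parallelepiped of volume $\Theta(d^{-j/2})$ on which $\|w\|^2\sim jr^2$. □

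From now on we divide all stabilities by $b_N$. On $[t_0,T]$ they take the form $(1+o(1))\int|C_t|\,dt/t$.

An *exploration* starts from a bounded number of spread points that are added to $X$, its *roots*. To *examine* a known point $v$ at level $t$ is to reveal $X$ in $\mathrm{Cap}_t(v)$. The newly found points, taken in random order, are the *children* of $v$. We write $D(v)$ for their number and put
$$\xi(v)=D(v)\,\mathbf 1\{D(v)\ge\mu-1\}.$$
An *extra edge* is an edge of $G_{2K}$ between known points that are neither parent and child nor both roots. We abort if the known points cease to be spread or a degree exceeds $4K$. This has negligible probability.

A *search* from $v$ examines $v$ and then, in breadth-first order, the neighbors of every core point it has examined. It stops when the cluster of $v$ is exhausted or $K$ core points have been examined. It makes polylog examinations.

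**Lemma 3 (comparison with the tree).** *Consider an exploration with polylog examinations at levels in $[t_0,2K]$.*

(a) *Given the past, an examination creates an extra edge with probability at most $N^{-0.9}$. At the first examination of $v$, the number $D(v)$ is Poisson with mean in $[t-N^{-0.9},t]$.*

(b) *For every $C$ there is $C'$ such that more than $C'$ extra edges arise with probability $O(N^{-C})$.*

(c) *Suppose no point is examined twice unless an extra edge has arisen. Fix a possible sequence of numbers $D(v)\le3K$. The probability of seeing this sequence and no extra edge is $1+O(N^{-0.8})$ times its probability for independent Poisson variables whose means are the levels.*

*Proof.* We can simulate an examination by drawing a Poisson$(t)$ number of uniform points in the cap and deleting those in regions already revealed. Draw them one at a time. By Lemma 2(a), for fixed $i$, a drawn point is adjacent in $G_{2K}$ to at least $i$ known points other than $v$ with probability at most $N^{-i+o(1)}$. At a first examination, the revealed part of the cap lies in caps of other known points. This proves (a).

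A union bound over the polylog ways to distribute $C'$ extra edges among the drawn points proves (b). In (c), every examination and every child changes the probability by a factor $1+O(N^{-0.9}\,\mathrm{polylog})$, and there are polylog factors. □

### A.4 The medium clusters and the huge cluster

Let $H_t$ be the number of points in huge clusters. The *medium part* of a node is its stability restricted to the times in $[t_0,T]$ at which its cluster is medium. It is $O(K)$. Let $V$ be the maximum sum of medium parts over all antichains.

**Lemma 4 (the concentrated competitor).** *For any deterministic $t=t(N)\in[t_0,T]$, whp $H_t=N\theta(t)+O(N/m^2)$. Moreover, whp*
$$\int_{t_0}^{t_1}H_t\,dt=o(N/m),\qquad V=(v_N+o(1))\,N/m,$$
*for a deterministic sequence $v_N\in[A/2,A]$.*

*Proof.* By Lemma 3(c), the cluster size of an added point, truncated at $K$, is within $O(N^{-0.8})$ in total variation of $\min(\max(W_t,1),K)$. Lemma 1(a) gives $\Pr(K\le W_t<\infty)=O(m^{-2})$. By the Mecke formula, $\mathbb EH_t=N\theta(t)+O(N/m^2)$. The integral therefore has mean $O(N/m^2)$ by Lemma 1(b), and Markov's inequality applies.

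The sum of all medium parts bounds $V$ from above. Conversely, a large cluster with fewer than $2m$ points belongs to a leaf, and the leaves form an antichain. By Lemma 1(c),
$$(1-o(1))\,NA\sum_{m\le k<2m}k^{-2}\ \le\ \mathbb EV\ \le\ (1+o(1))\,NA\sum_{k\ge m}k^{-2}.$$

It remains to prove concentration. A *block* is a maximal set among the non-huge clusters at times up to $T$. The blocks partition $X$. Both $V$ and $H_t$ are sums over blocks, and each term is at most a constant times the size of its block. The term depends only on the *history* of the block: its internal merges and the time, if any up to $T$, at which it enters a huge cluster.

Add a point $z$, and call a block *touched* if it comes within two edges of $z$ in $G_T$. The points of an untouched block and their neighbors keep their degrees up to time $T$, and huge clusters stay huge. An untouched block thus remains a block with the same history. Except with negligible probability, the touched blocks contain polylog points, and they never contain more than $|X|$. The Poincaré inequality bounds both variances by $N\,\mathrm{polylog}$, which suffices. □

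**Lemma 5 (uniqueness).** *Whp there is exactly one huge cluster at every time $t\ge t_1$, and it equals $X$ at time $2K$.*

*Proof.* Existence follows from Lemma 4, since $\theta(t_1)=\Theta(1/m)$. At time $2K$ every cluster is huge. It remains to prove uniqueness on $[t_1,2K]$.

Fix such a $t$ and two spread roots $x,y$. Search from $x$ without the size limit, for at most $N^{0.65}$ examinations. Then do the same from $y$ for at most $N^{0.6}$ examinations, skipping points already examined. A point is *active* in a search if it is an unexamined neighbor of a core point examined in that search.

At most $N^{0.7}$ points are known. By Lemma 2(a), each $D(v)$ is therefore conditionally Poisson with mean at least $t_1-N^{-0.2}$. After the first, each examination in a search uses one active point and creates at least $\xi(v)$ new ones. The $\xi(v)$ dominate independent variables with mean $1+\Omega(1/m)$ and bounded exponential moments. By Chernoff's bound, the first $k$ of them sum to at least $k+\Omega(k/m)$, except with probability $e^{-\Omega(k/m^2)}$. This is negligible for $k\ge K-1$.

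If $x$ and $y$ lie in different huge clusters, both searches make at least $K$ examinations. Except with negligible probability they then use their full budgets. We can thus choose disjoint sets $P_x,P_y$ of $\lceil N^{0.59}\rceil$ unexamined points that are active in the two searches. Let $R$ be the set of known points. We reveal three more families of disjoint, unrevealed regions. Each step fails with negligible probability.

1. For $v\in P_x\cup P_y$, reveal the part of its cap outside the other caps of $R$. This part has intensity $t-o(1)$. Keep $v$ if the part contains at least $\mu$ points. At least $N^{0.58}$ points are kept on each side.
2. For kept $v\in P_x$ and $v'\in P_y$, reveal the intersection of their caps outside the other caps of $R$. Its measure is at least $N^{-2-o(1)}-N^{0.7-3+o(1)}$. These regions contain at least $N^{0.1}$ points in total.
3. Take $\lceil N^{0.1}\rceil$ of these points. For each, reveal the part of its cap outside the caps of the others and of $R$. This part has intensity $t-o(1)$, so one of the points is core.

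This core point joins the two clusters. Hence $x$ and $y$ lie in different huge clusters with negligible probability.

Now apply the Mecke formula and a union bound over a grid of mesh $N^{-3}$ starting at $t_1$. The expected number of pairs of edges of $G_{2K}$ whose times differ by at most $N^{-3}$ is $O(K/N)$. So whp the grid sees every clustering. □

### A.5 The last splits

A *trunk split* is an edge with a huge piece and a medium piece. It is *simple* if it has only one medium piece and that piece has fewer than $2m$ points. An edge is *fragile* if one endpoint already lies in a huge cluster, while the other becomes core and has exactly one earlier core neighbor, whose cluster has $m-1$ points. A fragile edge is not a split.

Let $\rho(t)$, $\rho_{\rm s}(t)$ and $\rho_{\rm f}(t)$ be the probabilities of these three types when the two sides of the edge are independent Poisson$(t)$ trees. Uniformly on $[t_2,T]$,
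$$\rho(t)\sim\rho_{\rm s}(t)\sim a(t)\,m^{-3/2}e^{-mI(t)},\qquad \rho_{\rm f}(t)\sim a_{\rm f}(t)\,m^{-3/2}e^{-mI(t)}\quad(\mu\ge2),\tag{1}$$
with positive continuous functions $a$ and $a_{\rm f}$.

To see this, note that a side contributes one piece of size $W_t$ if $D\ge\mu$. If $D=\mu-1$, it contributes a singleton and $\mu-1$ independent, possibly empty pieces of size $Z_t$. By Lemma 1(a), the probability that a given piece is medium has the form (1). The probability that one of the remaining pieces is huge converges uniformly to a positive continuous function. Two medium pieces, or one with at least $2m$ points, have probability $O(e^{-2mI(t)})$. Finally,
$$\rho_{\rm f}=2\Pr(D=\mu-1)\,(\mu-1)(1-q)^{\mu-2}\Pr(Z_t=m-1)\Pr(W_t\ge K).$$

On the larger interval $[t_1,T]$, all three probabilities are $O(e^{-mI(t)})$, and
$$\rho(t)\ge\Pr(W_t=m)\,\theta(t)=\Omega(m^{-5/2}e^{-mI(t)}).\tag{2}$$

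**Lemma 6 (moments).**

(a) *If $T$ is large enough, whp no trunk split occurs after $T$.*

(b) *Fix $j$. Let $J\subseteq[t_1,T]$ be an interval of length $O(1/m)$, and put $B=N\max_Je^{-mI}$. For each $i\le j$, choose a subinterval $J_i$ and one of the three types, with probability function $\rho_i$. The expected number of ordered $j$-tuples of distinct edges with these types and with times in these subintervals is*
$$\prod_{i=1}^j\Big(\frac N2\int_{J_i}\rho_i(t)\,dt\Big)+O(N^{-0.7}B^j+N^{-1}).$$

*Proof.* By the Mecke formula, we add the endpoints of edges $e_1,\dots,e_j$ as roots. Configurations that are not spread have negligible measure. We explore the edges in order of increasing time. For an edge $xy$ with time $t$, we examine $x$ and $y$ at level $t$ and then run searches in $G_t-xy$. We search from $x$ if it is already core, and from each of its earlier neighbors if it now becomes core. We do the same for $y$.

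*The finite pieces are explored afresh.* Suppose every $e_i$ is a trunk split or fragile. Then $e_i$ has a piece $C_i$ with $m-1\le|C_i|<K$. It also produces a huge cluster that contains, or is adjacent to, every point examined for $e_i$. No such point can belong to the piece $C_l$ of a later edge. A search for $e_i$ that starts outside $C_i$ does not examine points of $C_i$ either. When the first search in $C_i$ begins, no point of $C_i$ has therefore been examined, except possibly the endpoints of $e_i$.

This search exhausts $C_i$. Let $R_i$ be the set of points that it examines for the first time. Each $v\in R_i$ has a previously known neighbor. If $D(v)\ge\mu-1$, then $v$ is core and all its children lie in $R_i$. Hence
$$\sum_{v\in R_i}(\xi(v)-1)\le0 .$$
A point of $C_i$ that is neither a root nor incident to an extra edge has $D(v)\ge\mu-1$. By Lemma 3(b), outside an event of probability $O(N^{-C})$, each $R_i$ contains at least $m-O(1)$ such points.

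*An exponential bound.* For each level $t$, choose $0<\gamma\le1\le\beta$ with $\beta/\gamma$ bounded, such that
$$\Psi=\beta^{\mathbf 1\{D\ge\mu-1\}}\gamma^{\xi-1}$$
has mean at most one for $D\sim\mathrm{Poisson}(t)$. Give every first examination the weight $\Psi$. Repeated examinations, and steps after the exploration ends, have weight one. By Lemma 3(a), each weight has conditional mean at most $1+O(N^{-0.9})$. Restricted to the event that the step creates an extra edge, its mean is $O(N^{-0.9})$.

The weights in $R_i$ have product at least $\beta_i^{m-O(1)}$, where $\beta_i$ belongs to the time of $e_i$. There are polylog choices for the first and last steps of the $j$ searches, and for a step that creates an extra edge. Markov's inequality for each choice gives
$$\Pr(\text{every }e_i\text{ is a trunk split or fragile})\le N^{o(1)}\prod_i\beta_i^{-m}+O(N^{-C}),\tag{3}$$
$$\Pr(\text{the same, and an extra edge arises})\le N^{-0.8}\prod_i\beta_i^{-m}+O(N^{-C}).\tag{4}$$

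*Proof of (a).* Take $j=1$, $\gamma=1/2$ and $\beta=e^{3/\alpha}$. Then $\mathbb E\Psi\le2\beta e^{-t/2}+2\Pr(D<\mu-1)$, which is at most one for all $t\ge T$ if $T$ is large. By (3), the expected number of trunk splits in $[T,2K]$ is at most $N^{-2+o(1)}$. Lemma 5 excludes later ones.

*Proof of (b).* Take $\beta=e^{I(t)}$ and $\gamma=1-q+qs_t$. Then
$$\mathbb E\Psi=\frac{\beta qf_t(s_t)+1-q}{\gamma}=1 .$$
Consider first the tuples in which two edges share an endpoint or have endpoints adjacent in $G_{2K}$. Their roots form at most $j-1$ components, so their Mecke measure is at most $N^{j-1+o(1)}$. By (3) with $C=j+2$, they contribute only to the error term.

The remaining tuples have measure $(1-O(N^{-0.9}))\prod_i(N/2)\,dt_i$. By (4), their explorations with an extra edge also contribute only to the error term. Without an extra edge, the exploration is a forest and every point is examined at most once. The numbers $D(v)$ then determine the types exactly as in independent Poisson trees. Lemma 3(c) gives the main term. □

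Define $t_N>t_c$ and a rescaled time $u$ by
$$N a(t_*)\,m^{-5/2}e^{-mI(t_N)}=2I'(t_*),\qquad u=mI'(t_*)(t-t_N).$$
Then $t_N\to t_*$.

**Lemma 7 (Poisson limit).**

(a) *On every half-line $u\ge-U$, the trunk splits converge in distribution to a Poisson process with intensity $e^{-u}du$, and whp they are all simple. If $\mu\ge2$, the fragile edges on bounded intervals converge jointly with them to an independent Poisson process, whose intensity is a positive multiple of $e^{-u}du$.*

(b) *For every $\eta>0$ there is $U$ such that, with probability at least $1-\eta-o(1)$, every $u$-interval of length $\eta$ between $u(t_1)$ and $-U$ contains a trunk split.*

*Proof.* By (1), $(N/2)\rho(t)\,dt$ converges to $e^{-u}du$ on bounded $u$-intervals, where $B$ is polylog. Lemma 6(b) gives convergence of all mixed factorial moments, and hence the joint Poisson limit on bounded intervals. It also shows that the expected number of non-simple trunk splits there tends to zero.

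The derivative $I'$ is bounded away from zero on $[t_2,T]$. Summing Lemma 6(b) over $O(m)$ intervals, the expected number of trunk splits between $u=U$ and time $T$ is $O(e^{-\delta U})+o(1)$ for some $\delta>0$. Together with Lemma 6(a), this proves (a).

For (b), cut the range into intervals of length $\eta/2$, starting from $-U$. Let $\Lambda=(N/2)\int\rho\,dt$ over one of them. If the interval lies after $t_2$ at position $u$, then $\Lambda=\Omega(\eta e^{\delta|u|})$ by (1). Otherwise $\Lambda\ge N^{\Omega(1)}$ by (2). In both cases (2) gives $B\le\Lambda\,\mathrm{polylog}$. By Lemma 6(b) with $j=1,2$ and Chebyshev's inequality, the interval contains no trunk split with probability $O(1/\Lambda+N^{-0.6})$. The sum over all intervals is $O(\eta^{-2}e^{-\delta U})+o(1)$. □

### A.6 Proofs of the main statements

*Proof of Theorem 1.* We measure stability in units of $N\theta(t_*)/(m\,t_*I'(t_*))$. By Lemma 4, whp $V=x_N+o(1)$, where
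$$x_N=v_N\,t_*I'(t_*)/\theta(t_*)\in[\bar x/2,\bar x].$$

*The trunk.* The *trunk* consists of the nodes that follow the huge cluster at some time $t\ge t_1$. By Lemma 5 they form a chain, and after $t_1$ they change exactly at the trunk splits. Let $S_j$ be the trunk node that ends at the $j$-th last trunk split. The root starts at the last one.

The points of the limit process in Lemma 7 are $-\log\Gamma_1>-\log\Gamma_2>\cdots$, where the $\Gamma_j$ are the arrival times of a unit-rate Poisson process. Their gaps $E_j=\log(\Gamma_{j+1}/\Gamma_j)$ are independent and exponential with rate $j$. By Lemma 4 and monotonicity, the huge cluster has $(\theta(t_*)+o(1))N$ points at all times $t_*+o(1)$. For fixed $j_0$, the stabilities of $S_1,\dots,S_{j_0}$ therefore converge jointly to $E_1,\dots,E_{j_0}$.

Fix $0<\eta<\bar x/4$. By Lemma 4, the part of a trunk node before $t_1$ has stability $o(1)$. Its later part has stability at most a constant times its length in $u$. By Lemma 7, we can choose $j_0$ such that, with probability at least $1-\eta-o(1)$,
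$$\text{every }S_j\text{ with }j>j_0\text{ has stability below }\eta/2.\tag{5}$$
Since $E_j\to0$ almost surely, we can arrange the same for the $E_j$. We work on the event (5).

*Values of antichains.* Outside the trunk, a node lives within $[t_0,T]$ and is huge only before $t_1$. An antichain contains at most one trunk node, whose medium part is $o(1)$. By Lemma 4, the best antichain that avoids the trunk thus has value $x_N+o(1)$.

The nodes incomparable with $S_j$ lie in the medium pieces of the last $j$ trunk splits. Fix a small $\delta>0$. By Lemma 6, whp only $N^{1-\Omega(1)}$ trunk splits occur after $t_c+\delta$, and each has $O(K)$ points in medium pieces. If $S_j$ ends after $t_c+\delta$, any antichain containing it therefore has the value of $S_j$ plus $o(1)$. Whp this covers all $j\le j_0$. By (5), an antichain containing $S_j$ with $j>j_0$ has value at most $x_N+\eta/2+o(1)$.

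*Collapse.* Suppose that the stability of some $S_j$ with $j\le j_0$ exceeds both $x_N$ and the stabilities of the other $S_i$ by at least $\eta$. Then every optimal antichain contains $S_j$. The last $j$ trunk splits are simple, so the nodes incomparable with $S_j$ are exactly $j$ leaves with fewer than $2m$ points each. They have positive stability and are selected. This is the outcome in (a).

*No collapse.* Suppose that every $S_j$ has stability below $x_N-\eta$. Then a selected trunk node must end before $t_c+\delta$, and its stability is below $\eta/2$. Medium parts thus contribute at least $x_N-\eta/2-o(1)$ to the optimum. Each contributes $O(Km/N)$ in our units, so $Q=\Omega(N/m^5)$. Every selected cluster has at most $\max(K,H_{t_c+\delta})$ points. Letting $\delta\to0$ gives the outcome in (b).

The maximum of the $E_j$ has the continuous distribution function $\varphi$. Almost surely, it is attained once and exceeds the other values by a positive margin. The probability that neither case applies therefore tends to zero with $\eta$, uniformly in $x_N$. Finally,
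$$\Pr\Big(E_j=\max_iE_i>x\Big)=\int_x^\infty je^{-jy}\prod_{i\ne j}(1-e^{-iy})\,dy=p_j(x).\qquad\square$$

*Proof of Corollary 1.* The function $\varphi$ is increasing, with values in $(0,1)$. As $\alpha\to0$, we have $t_*\to\infty$ and $\bar x\ge A(t_*-\mu)$ by Lemma 1(b). As $\alpha\to\infty$, we have $t_*\downarrow t_c$, and the same lemma gives $\bar x\to1/2$. The numerical bounds follow from $\varphi(1/2)=0.134\ldots$ and $\varphi(1/4)=0.0070\ldots$. □

*Proof of Theorem 2.* The MST edges of one weight form a tree on the pieces that merge at that time. As the first order, start at a largest piece and attach the other pieces one at a time. A split is then recorded exactly when a further large piece is attached. This gives the condensed tree and the stabilities of Section 2, except that a split with more than two large pieces produces inner nodes of stability zero. These have descendants of positive stability and are not selected. The first order therefore returns $Q$ clusters.

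Choose a constant $U$ such that the event $\{\max_jE_j<\bar x/3,\ -\log\Gamma_1<U\}$ has positive probability. By Lemma 7 and the proof of Theorem 1, the following hold together with probability bounded away from zero:

- Every $S_j$ has stability below $\bar x/3$, so that $Q\ge N/\log^6N$.
- No trunk split occurs after $u=U$.
- Some fragile edge has $u\in[U+2\bar x,\,U+2\bar x+1]$.

At this fragile edge, let $x$ be the endpoint that becomes core. All pairs with the corresponding mutual-reachability distance contain $x$, and three pieces merge. Every MST therefore has exactly two edges of this weight. One joins $x$ to the huge cluster, and the other joins $x$ to the cluster of $m-1$ points.

Swap these two edges. A leaf with $m$ points now forms and immediately takes part in a split. The former root becomes an ordinary node with stability at least $2\bar x-o(1)$. Every antichain below it has value at most $x_N+\bar x/3+o(1)\le4\bar x/3+o(1)$. The selection therefore consists of the former root and the new leaf. □

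*Proof of Theorem 3.* We first show that whp every class has joined the huge cluster of $X$ by time $t_2$. Let $R$ be the union of the time-$t_2$ caps of $m$ points of one class. Their inner products are at most $7/8$. As in Lemma 2(a), two of these caps intersect in measure at most $N^{-16/15+o(1)}$, so $N\sigma(R)\to\infty$. By Lemma 2, all but an $o(1)$ fraction of the pairs in $R^2$ are spread and non-adjacent in $G_{2K}$.

Count the points of the huge cluster of $X$ at time $t_2$ that lie in $R$. By the Mecke formula and Lemma 3(c) with one and two roots, this count has mean asymptotic to $N\sigma(R)\theta(t_2)$. Its second factorial moment is asymptotic to the square of the mean. So it is positive whp.

Call a block of $X$ touched if it comes within two edges of $Y$ in $G_T$. As in Lemma 4, untouched blocks keep their history in $X\cup Y$. Whp the touched blocks and $Y$ contain $N^{1/3+o(1)}$ points, and all distances are at least $1/2$. These points contribute at most $2N^{1/3+o(1)}/b_N\le N^{5/6+o(1)}$ to the value of any antichain, which is $o(1)$ in the units of Theorem 1. Define the trunk by the huge cluster of $X$. The estimates for its size and for the nodes outside it then remain valid.

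By rotation invariance, we may rotate $Y$ uniformly and independently of $X$. Any polylog blocks chosen from $X$ are then untouched whp. We apply this to the medium pieces of the trunk splits of $X$ with $u\ge-U$, and to those of one trunk split in each interval of the proof of Lemma 7(b). All these splits persist.

Conversely, a core point adjacent to $Y$ lies in a huge cluster, so after $t_2$ every medium cluster of $X\cup Y$ is a cluster of $X$. If it exists at some $u\ge-U$, its block is a medium piece of a trunk split of $X$ with $u\ge-U$, and is thus untouched. Hence no new trunk split appears in this range, and Lemma 7 holds for the trunk splits of $X\cup Y$. The proof of Theorem 1 now applies. In a collapse, the selected trunk node ends after $t_2$ and therefore contains $Y$. □
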